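# A Short Proof of Convergence for Multi-Agent Learning with Feedback Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Mertikopoulos, Bambos, Glynn and Tomlin showed that learning with delayed gradients reaches Nash equilibrium in $\lambda$-variationally stable games. Their result covers online mirror descent (OMD) under synchronous, bounded delays, and delayed mirror descent (DMD) under asynchronous, unbounded delays. We give a short, self-contained proof of both statements. The idea is to estimate the change in the Fenchel coupling at the end of each step rather than at its start. A single recursive inequality then replaces the recurrence and trapping arguments of the original proof. The argument needs neither Lipschitz gradients nor square-summable step sizes. It also shows that OMD does not need synchronous delays, provided they are bounded.

## 1 Introduction

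In multi-agent online learning, each player of a repeated game adjusts an action using the gradient of that player's own payoff. Under mirror descent, the player adds these gradients to a score vector and plays a regularized best response to the score. When feedback is delayed, the gradients describe action profiles that the players have already left, and different players may be reacting to different parts of the past.

Zhou et al. [14] proved that play converges nonetheless if the game's equilibria are $\lambda$-variationally stable. Their proof for OMD has four stages. The delay error vanishes; play visits every ball around the equilibrium infinitely often; every neighborhood defined by the Fenchel coupling contains such a ball; and each of these neighborhoods eventually traps play. The last stage alone uses two cases and four time thresholds. For DMD, they outline a parallel argument and omit the details. We ask: *can convergence be read off directly from one inequality?*

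**Related Work.** The delay model is due to Quanrud and Khashabi [12]. The Fenchel coupling comes from [9, 10] and variational stability from [10]. We take their weighted versions, and the DMD algorithm, from [14].

Later analyses of related algorithms, which also handle noise, follow two main routes. The shorter one proves that an energy converges because its increases are summable, and then finds a subsequence on which it vanishes. This is done without delays in [13] and with sublinear delays in [5]. The hypotheses of [14] do not supply the summable error bound that this route needs (Remark 5.1). The other route compares the iterates with a continuous-time flow, using stochastic approximation theory [8, 15]. Recent work on delays in games [3, 4] studies optimistic and predictive algorithms, which differ from those considered here.

Our main device has precedents. Inequality (3.4) below is the subgradient inequality for a convex conjugate, familiar in online learning as the "be-the-leader" step [6]. Estimating a squared norm at the *new* iterate is a standard method for accretive operator equations [1, 11]. The closest precedent we know for our Lemma 3.2 is the work of Chidume and Zegeye [2], who study $x_{n+1}=x_n-\alpha_nAx_n$ under the hypothesis $\|Ax_{n+1}-Ax_n\|\to0$. We carry this device over to the Fenchel coupling and to delayed play.

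**Our Contributions.** We prove one convergence criterion (Lemma 3.2), using a single compactness argument. Theorems 4.3, 4.4 and 5.2 of [14], including the versions for sets of equilibria, follow from it in a few lines. The proof uses no second-order estimate, no separate recurrence or trapping step, and no differential equation. The three facts we need about the Fenchel coupling are proved in the text. Our hypotheses are those of [14], except that gradients need only be continuous and step sizes need only vanish. Theorem 4.2 further removes synchronicity from the OMD result.

## 2 Problem Setup

### 2.1 Continuous Games and $\lambda$-Variational Stability

Each player $i\in\{1,\dots,N\}$ has a nonempty compact convex action set $\mathcal X_i\subset\mathbb R^{n_i}$ and a payoff function $u_i$ on $\mathcal X=\prod_i\mathcal X_i$. We assume that $v_i(\mathbf x)=\nabla_{x_i}u_i(\mathbf x)$ exists and is continuous on $\mathcal X$, hence uniformly continuous. We write $\mathbf v=(v_1,\dots,v_N)$.

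Fix weights $\lambda_1,\dots,\lambda_N>0$ and set
$$\langle\mathbf a,\mathbf b\rangle_\lambda=\sum_i\lambda_i\langle a_i,b_i\rangle,\qquad \|\mathbf a\|^2=\langle\mathbf a,\mathbf a\rangle_\lambda,\qquad M^2=\sum_i\lambda_i\max_{\mathbf x\in\mathcal X}\|v_i(\mathbf x)\|_2^2 .$$

**Definition 2.1.** A nonempty set $\mathcal X^*\subset\mathcal X$ is *$\lambda$-variationally stable* if, for every $\mathbf p\in\mathcal X^*$ and $\mathbf x\in\mathcal X$,
$$\langle\mathbf v(\mathbf x),\mathbf x-\mathbf p\rangle_\lambda\le0,\quad\text{with equality exactly when }\mathbf x\in\mathcal X^*. \tag{2.1}$$

Throughout, $\mathcal X^*$ denotes such a set. When $\mathcal X^*=\{\mathbf x^*\}$, the conclusion $\operatorname{dist}(\mathbf x^t,\mathcal X^*)\to0$ of our theorems says that $\mathbf x^t\to\mathbf x^*$.

**Lemma 2.2** (cf. [10, 14]). *The set $\mathcal X^*$ is compact and equals the set of Nash equilibria.*

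*Proof.* Fix $\mathbf p\in\mathcal X^*$. By (2.1), $\mathcal X^*$ is the zero set of a continuous function on $\mathcal X$, so it is compact. A Nash equilibrium $\mathbf x$ satisfies $\langle v_i(\mathbf x),x_i-p_i\rangle\ge0$ for all $i$, so it lies in $\mathcal X^*$. Conversely, take $x_i\in\mathcal X_i$. Along $\mathbf x(\tau)=(p_i+\tau(x_i-p_i),\mathbf p_{-i})$, $0<\tau\le1$, inequality (2.1) reads $\lambda_i\tau\frac{d}{d\tau}u_i(\mathbf x(\tau))\le0$. Hence no player gains by deviating from $\mathbf p$. ∎

### 2.2 Mirror Descent with Delayed Gradients

Player $i$ has a continuous, strongly convex regularizer $h_i:\mathcal X_i\to\mathbb R$. Put $h(\mathbf x)=\sum_i\lambda_ih_i(x_i)$. All norms in finite dimension are equivalent, so there is $K>0$ such that, for $\mathbf x,\mathbf x'\in\mathcal X$ and $\tau\in[0,1]$,
$$h(\tau\mathbf x+(1-\tau)\mathbf x')\le\tau h(\mathbf x)+(1-\tau)h(\mathbf x')-\tfrac K2\tau(1-\tau)\|\mathbf x-\mathbf x'\|^2. \tag{2.2}$$
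Given a score $y_i\in\mathbb R^{n_i}$, player $i$ plays the maximizer of $\langle y_i,x_i\rangle-h_i(x_i)$ over $\mathcal X_i$. The joint action is therefore given by the *choice map*
$$C(\mathbf y)=\arg\max_{\mathbf x\in\mathcal X}\{\langle\mathbf y,\mathbf x\rangle_\lambda-h(\mathbf x)\}.$$

The gradient $v_i(\mathbf x^s)$ of round $s\ge0$ reaches player $i$ in round $s+d_i^s-1$, where the delay $d_i^s$ is a positive integer. The rounds whose gradients arrive at time $t$ form the set $\mathcal G_i^t=\{s:s+d_i^s-1=t\}$. The step sizes $\alpha^t$ are positive and non-increasing, with $\alpha^t\to0$ and $\sum_t\alpha^t=\infty$.

**Algorithm 1 (OMD under delays).** From an arbitrary $\mathbf y^0$, for $t=0,1,\dots$,
$$\mathbf x^t=C(\mathbf y^t),\qquad y_i^{t+1}=y_i^t+\alpha^t\sum_{s\in\mathcal G_i^t}v_i(\mathbf x^s).$$

## 3 Estimating at the New Iterate: A Convergence Criterion

### 3.1 The $\lambda$-Fenchel Coupling

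For $\mathbf p\in\mathcal X$, the $\lambda$-Fenchel coupling of [14] can be written as
$$F(\mathbf p,\mathbf y)=\max_{\mathbf x\in\mathcal X}\{\langle\mathbf y,\mathbf x-\mathbf p\rangle_\lambda-h(\mathbf x)+h(\mathbf p)\}. \tag{3.1}$$
It is continuous in $\mathbf p$, and the maximum is attained at $C(\mathbf y)$. We keep the standing assumption [14, (4.1)] that the choice map is *conforming*: for every sequence $(\mathbf y^n)$,
$$C(\mathbf y^n)\to\mathbf p\quad\Longrightarrow\quad F(\mathbf p,\mathbf y^n)\to0. \tag{3.2}$$

The following facts are standard.

**Lemma 3.1.** *For all $\mathbf p\in\mathcal X$ and all $\mathbf y,\mathbf y'$,*
$$F(\mathbf p,\mathbf y)\ge\tfrac K2\|C(\mathbf y)-\mathbf p\|^2, \tag{3.3}$$
$$F(\mathbf p,\mathbf y')\le F(\mathbf p,\mathbf y)+\langle\mathbf y'-\mathbf y,\,C(\mathbf y')-\mathbf p\rangle_\lambda, \tag{3.4}$$
$$\|C(\mathbf y')-C(\mathbf y)\|\le\tfrac2K\|\mathbf y'-\mathbf y\|. \tag{3.5}$$

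*Proof.* Taking $\mathbf x=\tau\mathbf p+(1-\tau)C(\mathbf y)$ in (3.1) and using (2.2) gives
$$F(\mathbf p,\mathbf y)\ge(1-\tau)F(\mathbf p,\mathbf y)+\tfrac K2\tau(1-\tau)\|C(\mathbf y)-\mathbf p\|^2.$$
Rearrange, divide by $\tau$ and let $\tau\downarrow0$ to get (3.3). Taking $\mathbf x=C(\mathbf y')$ in (3.1) gives (3.4). Finally, for $\mathbf p=C(\mathbf y)$ we have $F(\mathbf p,\mathbf y)=0$, so (3.3) and (3.4) give
$$\tfrac K2\|C(\mathbf y')-\mathbf p\|^2\le F(\mathbf p,\mathbf y')\le\|\mathbf y'-\mathbf y\|\,\|C(\mathbf y')-\mathbf p\|,$$
which yields (3.5). ∎

### 3.2 The Criterion

**Lemma 3.2.** *Let $\mathbf y^{t+1}=\mathbf y^t+\gamma^t\mathbf g^t$ and $\mathbf x^t=C(\mathbf y^t)$, where $\gamma^t\ge0$ and $\sum_t\gamma^t=\infty$. If*
$$\mathbf g^t-\mathbf v(\mathbf x^{t+1})\to0,$$
*then $\operatorname{dist}(\mathbf x^t,\mathcal X^*)\to0$.*

*Proof.* Let $E^t=\min_{\mathbf p\in\mathcal X^*}F(\mathbf p,\mathbf y^t)$, and let $\mathbf p^t$ attain the minimum. By (3.4),
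$$E^{t+1}\le F(\mathbf p^t,\mathbf y^{t+1})\le E^t+\gamma^t\Delta^t,\qquad\text{where }\Delta^t=\langle\mathbf g^t,\mathbf x^{t+1}-\mathbf p^t\rangle_\lambda .$$
Fix $\varepsilon>0$. We claim that there are $c>0$ and $t_0$ such that $\Delta^t\le-c$ whenever $t\ge t_0$ and $E^{t+1}>\varepsilon$.

Otherwise there is a sequence of times $t\to\infty$ along which $E^{t+1}>\varepsilon$ and $\liminf\Delta^t\ge0$. By compactness, we may assume that $(\mathbf x^{t+1},\mathbf p^t)\to(\mathbf x,\mathbf p)\in\mathcal X\times\mathcal X^*$ along it. Then $\mathbf g^t\to\mathbf v(\mathbf x)$, so $\langle\mathbf v(\mathbf x),\mathbf x-\mathbf p\rangle_\lambda\ge0$, and (2.1) forces $\mathbf x\in\mathcal X^*$. Now (3.2) gives $E^{t+1}\le F(\mathbf x,\mathbf y^{t+1})\to0$ along the sequence, a contradiction.

Thus, for all $t\ge t_0$,
$$E^{t+1}\le\max\{\varepsilon,\;E^t-c\gamma^t\}. \tag{3.6}$$
By induction, $E^{t+1}\le\max\{\varepsilon,\,E^{t_0}-c\sum_{k=t_0}^t\gamma^k\}$, and the right side equals $\varepsilon$ for large $t$. Since $\varepsilon$ is arbitrary and $\frac K2\operatorname{dist}(\mathbf x^t,\mathcal X^*)^2\le E^t$ by (3.3), the lemma follows. ∎

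*Remark 3.1.* The estimate used in [14, Lemma 4.2] has $C(\mathbf y)$ where (3.4) has $C(\mathbf y')$, and it carries a quadratic remainder. It guarantees a decrease only for steps that *start* away from equilibrium, so steps that start nearby need a separate analysis. With (3.4), the only late steps lacking a guaranteed decrease are those that *end* with energy at most $\varepsilon$. For those steps there is nothing left to prove.

## 4 Convergence of OMD under Bounded Delays

### 4.1 Synchronous Delays

**Assumption 1.** (a) There is an integer $D$ with $d_i^s\le D$ for all $i$ and $s$. (b) The sets $\mathcal G_i^t$ do not depend on $i$.

**Theorem 4.1** ([14, Theorems 4.3 and 4.4]). *Let $\mathcal X^*$ be $\lambda$-variationally stable. Under Assumption 1, the iterates of Algorithm 1 satisfy $\operatorname{dist}(\mathbf x^t,\mathcal X^*)\to0$ for every $\mathbf y^0$.*

*Proof.* Write $\mathcal G^t$ and $d^s$ for the common arrival sets and delays. Let $\gamma^t=\alpha^t|\mathcal G^t|$. Let $\mathbf g^t$ be the average of $\mathbf v(\mathbf x^s)$ over $s\in\mathcal G^t$, or $\mathbf v(\mathbf x^{t+1})$ if $\mathcal G^t$ is empty. Then $\mathbf y^{t+1}=\mathbf y^t+\gamma^t\mathbf g^t$. Every gradient arrives exactly once, so
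$$\sum_t\gamma^t=\sum_s\alpha^{s+d^s-1}\ge\sum_s\alpha^{s+D-1}=\infty.$$
Also $\mathcal G^t\subset\{t-D+1,\dots,t\}$, so $\gamma^t\le D\alpha^t$. By (3.5), for $t\ge D$ and $s\in\mathcal G^t$,
$$\|\mathbf x^{t+1}-\mathbf x^s\|\le\frac{2M}K\sum_{k=s}^t\gamma^k\le\frac{2MD^2}K\,\alpha^{t-D+1}\longrightarrow0.$$
Uniform continuity gives $\mathbf g^t-\mathbf v(\mathbf x^{t+1})\to0$, and Lemma 3.2 applies. ∎

### 4.2 Removing Synchronicity

The next result goes beyond [14] and is not used elsewhere in the paper. Its proof applies the criterion to an auxiliary sequence, in the spirit of perturbed iterate analysis [7].

**Theorem 4.2.** *Theorem 4.1 holds under Assumption 1(a) alone.*

*Proof.* Player $i$ applies the gradient of round $s$ with step size $\beta_i^s=\alpha^{s+d_i^s-1}$. Since $0\le\alpha^s-\beta_i^s\le\alpha^s-\alpha^{s+D}$, telescoping gives $\sum_{s\ge t}(\alpha^s-\beta_i^s)\le D\alpha^t$. We may therefore define
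$$z_i^t=y_i^0+\sum_{s<t}\beta_i^sv_i(\mathbf x^s)-\sum_{s\ge t}(\alpha^s-\beta_i^s)v_i(\mathbf x^s),$$
and this sequence satisfies $\mathbf z^{t+1}=\mathbf z^t+\alpha^t\mathbf v(\mathbf x^t)$.

The first two terms of $z_i^t$ add up to $y_i^t$ plus the contributions of the gradients still in transit, namely those with $s<t\le s+d_i^s-1$. There are fewer than $D$ of these, and each has $\beta_i^s\le\alpha^t$. Hence $\|\mathbf z^t-\mathbf y^t\|\le2DM\alpha^t$. It follows that $\mathbf z^{t+1}-\mathbf y^t\to0$, so $C(\mathbf z^{t+1})-\mathbf x^t\to0$ by (3.5).

By uniform continuity, Lemma 3.2 applies to $(\mathbf z^t)$ with $\gamma^t=\alpha^t$ and $\mathbf g^t=\mathbf v(\mathbf x^t)$. Thus $C(\mathbf z^{t+1})$ approaches $\mathcal X^*$, and so does $\mathbf x^t$. ∎

## 5 Convergence of DMD under Asynchronous and Unbounded Delays

### 5.1 The Algorithm and the Delay Condition

In DMD, a player keeps using the latest batch of gradients until a new one arrives. Let $\tilde{\mathcal G}_i^t$ be the last nonempty set among $\mathcal G_i^0,\dots,\mathcal G_i^t$.

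**Algorithm 2 (DMD).** From an arbitrary $\mathbf y^0$, for $t=0,1,\dots$,
$$\mathbf x^t=C(\mathbf y^t),\qquad y_i^{t+1}=y_i^t+\alpha^tg_i^t,\qquad g_i^t=\frac1{|\tilde{\mathcal G}_i^t|}\sum_{s\in\tilde{\mathcal G}_i^t}v_i(\mathbf x^s).$$

In the finitely many rounds before player $i$ first receives feedback, we set $g_i^t=0$. Thus $\|\mathbf g^t\|\le M$ for all $t$. Any other convention for those rounds would only change this bound.

**Assumption 2.** For every player $i$, $\displaystyle\sum_{k=\min\tilde{\mathcal G}_i^t}^t\alpha^k\to0$ as $t\to\infty$.

This is the delay condition of [14]. The next lemma gives examples of it and is not needed for the convergence proof.

**Lemma 5.1.** *Assumption 2 holds if $\alpha^sd_i^s\to0$ for every $i$. In particular, it holds in both cases of [14, Lemma 5.1]: bounded delays, and $d_i^s=O(s\log s)$ with $\alpha^s=1/(s\log s\log\log s)$ for large $s$.*

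*Proof.* Let $m=\min\tilde{\mathcal G}_i^t$ and $n=m+d_i^m$. The batch $\tilde{\mathcal G}_i^t$ arrived in round $n-1$, and nothing reached player $i$ in rounds $n,\dots,t$. So the gradient of round $n$ arrives after round $t$, that is, $t<n+d_i^n-1$. Splitting the sum at $n$ gives
$$\sum_{k=m}^t\alpha^k\le\alpha^md_i^m+\alpha^nd_i^n.$$
Since $m$ determines $n$ and $t<n+d_i^n$, each value of $m$ occurs for only finitely many $t$. Hence $m,n\to\infty$ as $t\to\infty$, and the right side vanishes. ∎

### 5.2 The Main Theorem

**Theorem 5.2** ([14, Theorem 5.2] and its version for sets). *Let $\mathcal X^*$ be $\lambda$-variationally stable. Under Assumption 2, the iterates of Algorithm 2 satisfy $\operatorname{dist}(\mathbf x^t,\mathcal X^*)\to0$ for every $\mathbf y^0$.*

*Proof.* By (3.5) and Assumption 2, for every player $i$ and every $s\in\tilde{\mathcal G}_i^t$,
$$\|\mathbf x^{t+1}-\mathbf x^s\|\le\frac2K\|\mathbf y^{t+1}-\mathbf y^s\|\le\frac{2M}K\sum_{k=\min\tilde{\mathcal G}_i^t}^t\alpha^k\longrightarrow0.$$
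Since $g_i^t$ is an average of the corresponding values $v_i(\mathbf x^s)$, uniform continuity gives $g_i^t-v_i(\mathbf x^{t+1})\to0$. Apply Lemma 3.2 with $\gamma^t=\alpha^t$. ∎

*Remark 5.1.* It matters that Lemma 3.2 asks only for vanishing errors. Even with Lipschitz gradients, the estimate above bounds the effect of the delays on the energy in round $t$ only by a multiple of $\alpha^t\max_i\sum_{k=\min\tilde{\mathcal G}_i^t}^t\alpha^k$. Take $\alpha^s=1/s$ and $d_i^s=\lceil s/\log s\rceil$ for large $s$. Assumption 2 holds by Lemma 5.1, but this bound has order $1/(t\log t)$ and is not summable. So the summability argument of [5, 13] does not directly yield Theorem 5.2.

## 6 Conclusion

The convergence theorems of [14] follow from the recursion (3.6), which holds whenever the update direction approaches the gradient at the next action profile. The delay assumptions serve only to check this condition and the divergence of the effective step sizes. Like [14], we assume exact gradients and a conforming choice map, and we obtain no rate of convergence.
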